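\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\DF}{\mathrm{DFBETA}}
\newcommand{\bb}{\bar\beta}
\newcommand{\hV}{\hat V}
\newcommand{\tw}{\tilde\omega}
\newcommand{\Op}{O_{\prec}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\polylog}{\mathrm{polylog}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
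\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Influence Diagnostics for Non-smooth M-estimators in High Dimensions:\\ Root-$n$ Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far a ridge-regularized M-estimator moves when one training point is deleted, in the regime $n\asymp d$. The loss may be any non-degenerate convex function of at most quadratic growth, the labels may be noisy and discontinuous, and the design is a Gaussian scale mixture with general covariance. For piecewise smooth losses, which include the hinge, quantile, Huber, logistic and square losses, the empirical distribution of the influences is within Wasserstein distance $\polylog(n)/\sqrt n$ of an explicit measure, and the exponent $1/2$ is optimal. The same precision holds for all $n$ influences individually. The previous result had rate $\polylog(n)/n^{1/4}$, for one smooth test function, smooth losses and labels, and isotropic Gaussian design. Our theorem also proves the limit law conjectured there for noisy labels and scale mixtures.
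\end{abstract}

\section*{Introduction}

By how much does a fitted model change if one of its $n$ training points is withdrawn? Deletion diagnostics answer this question sample by sample \citep{belsley,cook}. When the dimension $d$ is comparable to $n$, each answer depends on the whole training set. \citet{cui} showed that the histogram of the squared parameter changes, called DFBETA influences, nevertheless has a deterministic limit. Averages of a smooth test function converge to it at rate $\polylog(n)/n^{1/4}$.

That result requires isotropic Gaussian covariates, noiseless labels that depend smoothly on them, and a loss with four bounded derivatives. Binary labels and the square loss fall outside its hypotheses, and the case of noisy labels and scale mixtures is left as a conjecture. Support vector machines and quantile regression raise a further difficulty: the limit is expressed through the Hessian of the risk at its minimizer, which for these estimators does not exist. Our \textbf{main contributions} address these points.
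\begin{itemize}[noitemsep]
\item We obtain the limiting law of the influences with \emph{no smoothness assumption} on the loss or the labels, for Gaussian scale mixtures with general covariance. The conjectured law is a special case.
\item For piecewise smooth losses we improve the rate from $n^{-1/4}$ to the optimal $n^{-1/2}$, up to logarithms. The bound holds in Wasserstein distance and fails with superpolynomially small probability.
\item We show that every individual influence is, to the same precision, an explicit function of the margin, label and scale of its sample. For support vector machines this gives a closed formula, and a proof that under strong enough regularization the mean influence is non-increasing in the distance to the decision boundary.
\end{itemize}

\subsection*{Related works}

\paragraph{Leave-one-out analysis ---} For smooth losses, the expansion of the leave-one-out estimator in the proportional regime is due to \citet{ek13,ek18}; see also \citet{rad}. \citet{louart} carries it to second order to study linear functionals of the estimator. For non-smooth problems, \citet{wang} proposed heuristic formulas, obtained among other ways by linearizing a proximal map. Nearly root-$n$ guarantees for leave-one-out \emph{predictions} are known when the penalty is non-smooth and the loss has a Lipschitz derivative \citep{bellec,lin}. Like \citet{lin}, we compare the true displacement with a trial one and count the coordinates close to a kink. These works do not give the law of the DFBETA norms. For that law, the best result we know of is Proposition 1.1 of \citet{cui}.

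\paragraph{High-dimensional M-estimation ---} Self-consistent equations of the kind used below are classical \citep{ek13,donoho,thramp,loureiro}. Our route to them is the Kac--Rice formula, applied jointly to the weights and the fitted values. This approach to empirical risks was developed by \citet{maillard} and by \citet{asgari}, who also obtain the limiting Hessian spectrum for smooth losses. Their estimates hold up to factors $e^{o(n)}$. The main new ingredient here is a bound that loses only a \emph{polynomial} factor and needs no smoothness (Proposition \ref{prop:dom}). It transfers root-$n$ concentration from independent variables to arbitrary measurable functions of the fitted values. Kac--Rice transfers from a planted model appear in \citet{huang}. We also borrow the Hilbert space view of the self-consistent equations from \citet{bk}, and the use of sparse singular values for stability from \citet{bayati}.

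\medskip
Section \ref{sec:main} states the main theorem and Section \ref{sec:active} applies it to margin-based data selection. The proof is in Appendix \ref{app}.

\section{High-dimensional asymptotics of leave-one-out influences}\label{sec:main}

\subsection{Setting}

The covariates are $x_i=\sigma_i\Sigma^{1/2}z_i$ with $z_i\sim\mathcal N(0,I_d)$ independent. The pairs $(\sigma_i,\epsilon_i)$ of scale and label noise are i.i.d.\ and independent of the $z_i$. The label of $x_i$ is a measurable function of $\ip{x_i,\beta}$ and $\epsilon_i$, where $\beta^\top\Sigma\beta=1$. As in \citet{cui}, we include this function in the loss $\ell$ and set
\begin{align*}
\hat w&=\argmin_{w}\ \frac1n\sum_{j=1}^n\ell(\ip{x_j,w},\ip{x_j,\beta},\epsilon_j)+\frac\lambda2\nm w^2,\\
\hat w_{(i)}&=\argmin_{w}\ \frac1{n-1}\sum_{j\ne i}\ell(\ip{x_j,w},\ip{x_j,\beta},\epsilon_j)+\frac\lambda2\nm w^2 .
\end{align*}
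The objects of interest are
\[
\DF_i=n\nm{\hat w-\hat w_{(i)}}^2,\qquad \hat\nu_D=\frac1n\sum_{i=1}^n\delta_{\DF_i}.
\]
It is convenient to whiten the problem. Put
\[
\Lambda=\lambda\Sigma^{-1},\quad \bb=\Sigma^{1/2}\beta,\quad s_i=\ip{z_i,\bb},\quad \xi_i=(s_i,\sigma_i,\epsilon_i),\quad h_\xi(r)=\ell(\sigma r,\sigma s,\epsilon),
\]
where $\xi=(s,\sigma,\epsilon)$ is a generic copy of $\xi_i$. The \emph{leave-one-out margin} is $\omega_i=\ip{z_i,\Sigma^{1/2}\hat w_{(i)}}$, so that $\ip{x_i,\hat w_{(i)}}=\sigma_i\omega_i$.

Our hypotheses are listed in Assumption \ref{ass}. Conditions (A1)--(A3) ask that $n\asymp d$, that $\Sigma$ be well conditioned, that $h_\xi$ be convex with at most quadratic growth, and that two degenerate situations be excluded. Condition (A4), piecewise smoothness, only serves to make the rate explicit.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-K})$ for every $K$. We write $X\prec a_n$, or $X=\Op(a_n)$, if $|X|\le(\log n)^Ca_n$ w.o.p.\ for some constant $C$.

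\subsection{Leave-one-out approximations}

For a smooth loss, one Newton step approximates $\hat w-\hat w_{(i)}$, and the remainder is controlled by third derivatives. For a loss with kinks, a positive fraction of the fitted values typically sit exactly at a kink, so no Taylor expansion of the loss is available. We expand instead the function
\[
\Psi_V(\omega,\xi)=\frac{\omega-\prox_{Vh_\xi}(\omega)}{V}.
\]
For any convex loss it is non-decreasing and $1/V$-Lipschitz in $\omega$, so its derivative $\Psi_V'$ exists almost everywhere. The quality of its linearization at scale $t$ is measured by
\begin{equation}\label{eq:rho}
\rho^V_t(\omega,\xi)=\sup_{0<|x|\le t}\left|\frac{\Psi_V(\omega+x,\xi)-\Psi_V(\omega,\xi)}{x}-\Psi_V'(\omega,\xi)\right|\in[0,1/V].
\end{equation}
A deletion moves a typical fitted value by about $n^{-1/2}$. Accordingly, the regularity of the loss enters our error bound through the mean of $\rho_t^V$ at $t\approx n^{-1/2}$.

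\subsection{Distribution of DFBETA influences}

Let $g\sim\mathcal N(0,1)$ be independent of $\xi$. For $\theta=(m,\tau,V,\kappa,\hV,\mu)$ with $\tau,V,\kappa>0$ and $\hV\ge0$, write
\[
\omega=ms+\tau g,\qquad \psi=\Psi_V(\omega,\xi),\qquad R=(\Lambda+\hV I_d)^{-1},
\]
and consider the self-consistent equations
\begin{align}
\kappa^2&=\E[\psi^2], & \hV\tau&=\E[g\psi], & \mu+\hV m&=\E[s\psi],\label{eq:row}\\
V&=\tfrac1n\tr R, & m&=-\mu\,\bb^\top R\bb, & m^2+\tau^2&=\mu^2\bb^\top R^2\bb+\tfrac{\kappa^2}{n}\tr R^2.\label{eq:col}
\end{align}

\begin{theorem}[Influences for general convex losses]\label{thm}
Suppose that (A1)--(A3) hold. Then \eqref{eq:row}--\eqref{eq:col} has a unique solution $\theta_\star$. With all quantities evaluated at $\theta_\star$, define
\begin{equation}\label{eq:V2}
\chi=\E[\Psi_V'(\omega,\xi)^2],\qquad
V^{(2)}=\frac{\frac1n\tr[\Sigma^{-1}R^2]}{1-\frac\chi n\tr R^2},\qquad
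\varphi_D=V^{(2)}\,\Psi_V^2 .
\end{equation}
Let $\nu_D$ be the law of $\varphi_D(\omega,\xi)$, and let
\[
\varpi(t)=\E\rho^V_t(\omega,\xi),\qquad \varepsilon_n=n^{-1/2}+\varpi\big((\log n)^4n^{-1/2}\big).
\]
\begin{enumerate}[label=(\alph*)]
\item The influences satisfy $\ \max_{i\le n}\big|\DF_i-\varphi_D(\omega_i,\xi_i)\big|\prec\varepsilon_n$.
\item Their empirical distribution satisfies $\ W_1(\hat\nu_D,\nu_D)\prec\varepsilon_n$.
\item One always has $\varepsilon_n\to0$. If (A4) holds, then $\varepsilon_n\le C(\log n)^4/\sqrt n$.
\end{enumerate}
For every fixed $k$, the left-hand sides in (a) and (b) also have $L_k$ norm $O(\polylog(n)\,\varepsilon_n)$.
\end{theorem}

Under (A4), part (b) controls all $1$-Lipschitz test functions simultaneously at rate $\polylog(n)/\sqrt n$. The limit is determined by six scalar equations without error terms.

\begin{remark}[The smooth isotropic case and the conjecture]
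Let $\Sigma=I_d$, $\alpha=n/d$, $q=m^2+\tau^2$ and $r=\omega-V\psi$. Gaussian integration by parts gives $\hV=\E\Psi_V'$. If the loss is twice differentiable then $\Psi'_V=D/(1+VD)$ with $D=h_\xi''(r)$, and \eqref{eq:row}--\eqref{eq:V2} become
\[
\lambda m=-\E[s\psi],\quad \lambda q=-\E[r\psi],\quad \frac1\alpha-\lambda V=\E\frac{VD}{1+VD},\quad V^{(2)}=\frac{V}{\lambda+\E[D/(1+VD)^2]} .
\]
The first two are the equations of \citet{cui} for $m$ and $q$. The last two are that paper's equation for the Stieltjes transform $\mathcal V$ and its derivative, at $z=0$, with $V=V^{(1)}=\mathcal V(0)$ and $V^{(2)}=\mathcal V'(0)$. Moreover $\sigma\prox_{Vh_\xi}(\omega)=\prox_{\sigma^2V\ell(\cdot,\sigma s,\epsilon)}(\sigma\omega)$. So $\nu_D$ is the measure in Proposition 1.1 of \citet{cui} and in the conjecture (``Noisy case'') of its Appendix A, with the equations there read without their error terms.

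Every fixed loss admitted there satisfies (A2)--(A4), unless $h_\xi'(0)=0$ almost surely, in which case all estimators and influences vanish. One difference should be noted. Our loss does not depend on $n$, whereas \citet{cui} lets its derivatives grow polylogarithmically. This allows mollified sign labels there; we treat sign labels directly.
\end{remark}

\begin{remark}[Two closed forms]\label{rem:closed}
Take the square loss with $\Sigma=I_d$, $\sigma=1$ and labels $y=s+\epsilon$, $\epsilon\sim\mathcal N(0,\delta^2)$. Then $\psi=(\omega-y)/(1+V)$, and $\nu_D$ is the law of $V^{(2)}(1+V)^{-2}(q+1-2m+\delta^2)g^2$, as predicted in Remark 1.2 of \citet{cui}.

For a piecewise linear loss and any $\Sigma$, the derivative $\Psi_V'$ takes only the values $0$ and $1/V$, so $\chi=\hV/V$. Since $R-\hV R^2=\Lambda R^2$, formula \eqref{eq:V2} reduces to $V^{(2)}=V/\lambda$.
\end{remark}

\begin{remark}[The exponent $1/2$ cannot be improved]
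The loss $\ell(r,s,\epsilon)=-sr$, with $\Sigma=I_d$ and $\sigma=1$, satisfies (A2)--(A4). Here $\hat w=(n\lambda)^{-1}\sum_js_jx_j$, and
\[
\DF_i=\frac{\nm{s_ix_i-\lambda\hat w_{(i)}}^2}{n\lambda^2}=\frac{s_i^2\nm{x_i}^2}{n\lambda^2}+\Op(1/n).
\]
The leading terms are i.i.d., with variance bounded below and bounded third moment. By the Berry--Esseen theorem, for large $n$ the mean of $\hat\nu_D$ is at distance at least $c/\sqrt n$ from any given number with probability at least $1/2$. The same lower bound follows for $W_1(\hat\nu_D,\nu)$, whatever the deterministic measure $\nu$.
\end{remark}

\section{Consequences for active learning}\label{sec:active}

A standard rule for support vector machines queries the points closest to the current decision boundary \citep{tong}. \citet{cui} argued heuristically, for logistic regression, that such points are the most influential on average. Conditioning on the margin requires the joint law of margins and influences, which our proof supplies.

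\begin{corollary}\label{cor}
Under (A1)--(A3), for any deterministic interval $I$ and $k\in\{0,1\}$,
\[
\frac1n\sum_{i=1}^n\mathbf 1\{\omega_i\in I\}\,(\DF_i)^k=\E\big[\mathbf 1\{\omega\in I\}\,\varphi_D(\omega,\xi)^k\big]+\Op(\varepsilon_n).
\]
\end{corollary}

\paragraph{Support vector machines ---} Take $\Sigma=I_d$, $\sigma=1$, $y=\mathrm{sign}(s)$ and the hinge loss $(1-yr)_+$. Then $\psi=-y\,T(y\omega)$ with $T(x)=\min\{1,(1-x)_+/V\}$. By Theorem \ref{thm} and Remark \ref{rem:closed}, uniformly in $i$,
\[
\DF_i=\frac V\lambda\,T\big(y_i\ip{x_i,\hat w_{(i)}}\big)^2+\Op(n^{-1/2}).
\]
The measure $\nu_D$ has an atom at $0$ and another at $V/\lambda$. In particular, a positive fraction of the samples share the largest influence, up to $\Op(n^{-1/2})$.

\paragraph{Margin and influence ---} In this example $\lambda m=\E[|s|T(y\omega)]>0$. Given $\omega$, the label agrees with $\mathrm{sign}(\omega)$ with probability $\Phi(m|\omega|/(\tau\sqrt q))$, where $\Phi$ is the normal distribution function. If $\alpha\lambda\ge1$, then $V\le1$ by \eqref{eq:col}, and
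\[
\E[\varphi_D\mid\omega]=\frac V\lambda\left[1-\Phi\Big(\frac{m|\omega|}{\tau\sqrt q}\Big)\big(1-T(|\omega|)^2\big)\right].
\]
The mean influence is therefore constant on the band $|\omega|\le1-V$ and strictly decreasing in $|\omega|$ outside it. The smallest-margin rule maximizes the limiting mean influence, and so does any other choice within the band.

\subsection*{Conclusions}

In the proportional regime, the influence of a sample on a ridge-regularized convex M-estimator is asymptotically a function of its margin, label and scale. This requires no smoothness, and for the usual losses it holds at the root-$n$ scale.

\paragraph{Perspectives ---} We have not removed the logarithmic factors, nor identified the fluctuations at scale $n^{-1/2}$. The proof uses the Gaussianity of the $z_i$ in an essential way. It also needs $\lambda>0$, and the formula $V^{(2)}=V/\lambda$ suggests that unpenalized quantile regression has influences of a different order.

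\appendix
\section{Proof of Theorem \ref{thm}}\label{app}

\subsection{Assumptions}

\begin{assumption}\label{ass}
The measurable loss $\ell$, the law of $(\sigma,\epsilon)$ and the numbers $\lambda,L>0$ do not depend on $n$.
\begin{enumerate}[label=(A\arabic*)]
\item The ratio $n/d$ and the eigenvalues of $\Sigma$ lie in $[1/L,L]$.
\item The function $h_\xi:\R\to\R$ is convex. Its subgradients at $r$ have modulus at most $A(\xi)+L|r|$, where $\E e^{A(\xi)/L}\le2$.
\item For each $m\in\R$, $h_\xi$ is almost surely differentiable at the point $ms$. Also $\P(h'_\xi(0)\neq0)>0$.
\item Almost surely, one can remove at most $L$ points from $\R$, which may depend on $\xi$, so that $h_\xi''$ exists and is $L$-Lipschitz on each remaining interval.
\end{enumerate}
\end{assumption}

The first half of (A3) rules out exact recovery, which can occur for noiseless absolute-deviation regression. It holds for all differentiable losses, for the hinge loss, and for the quantile loss with atomless additive noise. The second half rules out $\hat w\equiv0$.

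\subsection{Notations}

The constants $c,C>0$ depend only on $\lambda$, $L$, $\ell$ and the law of $(\sigma,\epsilon)$, and $n$ is large. All probability bounds are uniform in the index of the deleted sample, so union bounds over that index are harmless. We write $\phi_t$ for the density of $\mathcal N(0,t^2I)$ in any dimension, and $\gamma$ for the standard Gaussian measure on $\R^{n\times d}$. Vectors of weights are identified with diagonal matrices.

We use the following standard facts. By truncation and Hoeffding's inequality, an average of $n$ i.i.d.\ products of two sub-exponential variables is within $\Op(n^{-1/2})$ of its mean. By the Hanson--Wright inequality, $z^\top Mz=\tr M+\Op(n^{-1/2})$ if $z\sim\mathcal N(0,I_d)$ is independent of $M$ and $\nm M\le C/n$.

\subsubsection*{Proximal maps}

One has $\psi=\Psi_V(\omega,\xi)$ if and only if $\psi\in\partial h_\xi(\omega-V\psi)$. Omitting $\xi$, it follows that
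\begin{equation}\label{eq:prox}
|\Psi_V(\omega)|\le A+L|\omega|,\qquad \Psi_{V'}(\omega)=\Psi_V\big(\omega-(V'-V)\Psi_{V'}(\omega)\big).
\end{equation}
Hence $(m,\tau,V)\mapsto\Psi_V(ms+\tau g,\xi)$ is Lipschitz into $L^2$ on compact subsets of $\{V>0\}$.

\subsubsection*{Perturbed estimators}

Let $Z\in\R^{n\times d}$ have rows $z_j^\top$, and let $\Pi=I_d-\bb\bb^\top$. In sample-level formulas, $s$ and $\xi$ stand for $(s_j)_j$ and $(\xi_j)_j$. Then $Z=s\bb^\top+G$, where $G=Z\Pi$ is independent of $\xi$. Put $\eta=n^{-2}$. Draw $a\sim\mathcal N(0,\eta^2I_n)$, $b\sim\mathcal N(0,\eta^2I_d)$ and $\tilde G\sim\gamma$, independently of each other and of the data.

For $i\in\{0,1,\dots,n\}$, \emph{problem $i$} is the minimization over $v\in\R^d$ of
\[
\sum_{j=1}^nh_j^\eta(\ip{z_j,v}+a_j)+\frac n2v^\top\Lambda v+\ip{b,v}.
\]
Here $h_j=h_{\xi_j}$ for $j\ne i$, and $h_i=0$ if $i\ge1$. The function $h_j^\eta$ is the Moreau envelope of $h_j$ with parameter $\eta$, so $(h_j^\eta)'=\Psi_\eta(\cdot,\xi_j)$ for $j\neq i$. Problem $0$ uses all samples. For $i\ge1$, the minimizer $v^i$ of problem $i$ is independent of $(z_i,\xi_i)$.

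Until Section \ref{sec:loo} we fix $i$ and drop the superscript. The minimizer and its fitted values are the unique solution $(v,r)$ of
\begin{equation}\label{eq:kkt}
a=r-Zv,\qquad b=-n\Lambda v-Z^\top\psi,\qquad\text{where }\psi_j=(h_j^\eta)'(r_j).
\end{equation}
We regard $\psi$, $u=\Pi v$ and $D_j=(h_j^\eta)''(r_j)\in[0,1/\eta]$ as functions of $(\xi,v,r)$. The last is defined for almost every $r$, which suffices because $(v,r)$ has a density (see the proof of Proposition \ref{prop:dom}). Finally, let
\[
H(Z,D)=n\Lambda+Z^\top DZ,\qquad J=H^{-1},\qquad K=nJ\Lambda J .
\]
Both $\nm J$ and $\nm K$ are always at most $C/n$.

\subsection{A priori bounds}

Let $\mathcal R$ be the set of $(\xi,v,r)$ such that
\[
\nm v\le C,\qquad \nm s,\nm r,\nm\psi\le C\sqrt n,\qquad \nm u\ge c,\qquad \nm\psi\ge c\sqrt n .
\]
Let $\mathcal E$ be the event that $(\xi,v,r)\in\mathcal R$ and $\nm Z,\nm{\tilde G}\le C\sqrt n$.

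\begin{lemma}\label{lem:apriori}
For suitable $c$ and $C$, the event $\mathcal E$ holds w.o.p. Moreover $\nm{v-v^\circ}\le C/n$ w.o.p., where $v^\circ=\Sigma^{1/2}\hat w$ if $i=0$ and $v^\circ=\Sigma^{1/2}\hat w_{(i)}$ otherwise.
\end{lemma}

\begin{proof}
W.o.p.\ the norms of $Z$, $\tilde G$, $s$, $(A(\xi_j))_j$, $a/\eta$ and $b/\eta$ are at most $C\sqrt n$. The objective is $cn$-strongly convex and its gradient at $0$ has norm at most $Cn$, so $\nm v\le C$. The upper bounds on $r$ and $\psi$ follow from \eqref{eq:prox}.

In the same way $\nm{v^\circ}\le C$. There are $\psi_j^\circ\in\partial h_j(\ip{z_j,v^\circ})$ with $b^\circ=-n\Lambda v^\circ-Z^\top\psi^\circ$, where $b^\circ=0$ if $i=0$ and $b^\circ=-\Lambda v^\circ$ otherwise. Since $\psi_j\in\partial h_j(r_j-\eta\psi_j)$, monotonicity gives $\ip{\psi-\psi^\circ,Z(v-v^\circ)+a-\eta\psi}\ge0$. Therefore
\[
cn\nm{v-v^\circ}^2\le\nm{b-b^\circ}\nm{v-v^\circ}+\nm{\psi-\psi^\circ}\nm{a-\eta\psi}\le C\nm{v-v^\circ}+C/n,
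\]
which proves the second claim.

For the lower bounds, fix $m_0\in\R$. Let $\bar\psi_j=h_j'(m_0s_j)$ and $\Gamma=nm_0\Lambda\bb+Z^\top\bar\psi$. We claim that $\nm\Gamma\ge c(m_0)n$ w.o.p., for some $c(m_0)>0$. Suppose first that $\E h'_\xi(m_0s)^2>0$. Given $\xi$, the vector $\Pi\Gamma$ is Gaussian with covariance $\nm{\bar\psi}^2\Pi$, and the claim follows from Anderson's inequality and a $\chi^2$ tail bound. Otherwise $\bar\psi=0$, and $m_0\ne0$ by (A3), so the claim is clear.

For $M\ge L$ let
\[
B_M(\xi)=\sup\big\{|y-h'_\xi(m_0s)|-M|x-m_0s|:\ x\in\R,\ y\in\partial h_\xi(x)\big\}.
\]
Then $0\le B_M\le2A+2L|m_0s|$. As $M\to\infty$, $B_M\to0$ almost surely, because $\partial h_\xi$ is continuous at a point of differentiability. Thus $\E B_M^2\to0$. By \eqref{eq:kkt}, $\Gamma=-n\Lambda(v-m_0\bb)-Z^\top(\psi-\bar\psi)-b$. So w.o.p.
\[
c(m_0)\le C(1+M)\nm{v-m_0\bb}+C(\E B_M^2)^{1/2}+o(1).
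\]
Choosing $M$ large gives a constant $t(m_0)>0$ such that $\nm{v-m_0\bb}\ge2t(m_0)$ w.o.p. Cover $[-C,C]$ by finitely many intervals $(m_0-t(m_0),m_0+t(m_0))$. One of them contains $\ip{\bb,v}$, so $\nm u$ is at least the smallest of their radii. Finally $cn\nm v\le\nm Z\nm\psi+\nm b$ gives $\nm\psi\ge c\sqrt n$.
\end{proof}

\subsection{Comparison with a product measure}

To each point of $\mathcal R$ we attach parameters $\theta(\xi,v,r)=(m,\tau,V,\kappa,\hV,\mu)$ by
\begin{equation}\label{eq:emp}
\begin{gathered}
m=\ip{\bb,v},\qquad \tau^2=\nm u^2+\eta^2,\qquad n\kappa^2=\nm\psi^2+\eta^2,\qquad \mu=\tfrac1n\ip{s,\psi}-\hV m,\\
V=\tfrac1n\tr(\Lambda+\hV I)^{-1},\qquad n\hV\tau^2=\ip{r+V\psi-ms,\psi}.
\end{gathered}
\end{equation}
The second line has exactly one solution with $\hV>-\Lambda_{\min}$, where $\Lambda_{\min}$ is the least eigenvalue of $\Lambda$. Indeed, as $\hV$ increases over this range, the left side of the last equation increases to $+\infty$ and the right side decreases from $+\infty$.

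On $\mathcal R$, that equation reads $\hV\tau^2-V\nm\psi^2/n=O(1)$. If $\hV\ge0$ then $V\le C$, and hence $\hV\le C$. If $\hV<0$, the equation itself gives $V\le C$. In both cases $V\ge c$ and $\Lambda_{\min}+\hV\ge1/(nV)$. So $\theta(\xi,v,r)$ lies in the box
\[
\mathcal K'=\{\tau,V,\kappa\in[c,C],\ \ |m|,|\mu|\le C,\ \ -\Lambda_{\min}+c/n\le\hV\le C\}.
\]
Let $\Theta$ be an $n^{-3}$-net of $\mathcal K'$ with $|\Theta|\le n^C$, and let $\hat\theta\in\Theta$ be a point nearest to $\theta(\xi,v,r)$.

For $\theta\in\mathcal K'$, let $\Q_\theta$ be the law of $(\xi,v,r)$ under which $\xi$ has its original distribution and
\begin{equation}\label{eq:Q}
r_j+V\psi_j=ms_j+\tau g_j,\qquad v=-R\big(\mu\bb+\kappa\,\mathsf g/\sqrt n\big),
\end{equation}
with $(g_j)_j\sim\mathcal N(0,I_n)$ and $\mathsf g\sim\mathcal N(0,I_d)$ independent of each other and of $\xi$. Under $\Q_\theta$ the pairs $(r_j,\xi_j)$, $j\neq i$, are i.i.d.

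Lastly, let $\Pi_1$ and $\Pi_2$ be the orthogonal projections on $\psi^\perp$ and $\{\bb,v\}^\perp$, and put
\[
Z'=\Pi_1Z\Pi_2+\tilde G-\Pi_1\tilde G\Pi_2 .
\]
Then $Z-Z'$ has rank at most $3$.

\begin{proposition}[Polynomial domination]\label{prop:dom}
For all measurable sets $(B_\theta)_{\theta\in\Theta}$, and all jointly measurable families of sets $\mathcal M(D)\subset\R^{n\times d}$,
\begin{align}
\P\big(\mathcal E,\ (\xi,v,r)\in B_{\hat\theta}\big)&\le n^C\max_{\theta\in\Theta}\Q_\theta(B_\theta),\label{eq:dom1}\\
\P\big(\mathcal E,\ Z'\in\mathcal M(D)\big)&\le n^C\,9^d\,\sup_D\gamma(\mathcal M(D))^{1/2}.\label{eq:dom2}
\end{align}
\end{proposition}

\begin{proof}
We condition on $\xi$ until the last step.

\paragraph{Change of variables ---} For fixed $Z$, \eqref{eq:kkt} defines a Lipschitz bijection $(v,r)\mapsto(b,a)$ of $\R^{d+n}$. Its Jacobian has modulus $\det H(Z,D)$. By the area formula, the density of $(v,r)$ given $Z$ is
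\[
\phi_\eta(r-Zv)\,\phi_\eta(n\Lambda v+Z^\top\psi)\,\det H(Z,D).
\]
Fix $(v,r)$ with $(\xi,v,r)\in\mathcal R$. The first two factors depend on $G$ only through $(Gu,G^\top\psi)$. Under the original law of $(G,\tilde G)$, the matrix $Z'$ has law $\gamma$ and is independent of this pair.

If $\nm Z,\nm{\tilde G}\le C\sqrt n$, then $H(Z,D)$ and $H(Z',D)$ have spectra in $[cn,Cn/\eta]$, and they differ by a matrix of rank at most $6$. By interlacing, $\det H(Z,D)\le n^C\det H(Z',D)$. So for $F\ge0$,
\begin{equation}\label{eq:KR}
\E[\mathbf 1_{\mathcal E}F(v,r,Z')\mid\xi]\le n^C\int\mathbf 1_{\mathcal R}\ p(v,r)\ \E_{Z'\sim\gamma}\big[F(v,r,Z')\det H(Z',D)\big]\,dv\,dr .
\end{equation}
Here $p(v,r)$ is the density of the Gaussian vector $(Gu+a,\,G^\top\psi+b)$ at the point
\[
y=(y_1,y_2)=\big(r-ms,\ -n\Lambda v-\ip{s,\psi}\bb\big).
\]
In the next two steps the parameters are those of \eqref{eq:emp}.

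\paragraph{The Gaussian factor ---} This Gaussian vector is centered, with covariance
\[
\mathsf C=\begin{pmatrix}\tau^2I_n&\psi u^\top\\ u\psi^\top&\nm\psi^2\Pi+\eta^2I_d\end{pmatrix}.
\]
The span of $(\psi,0)$, $(0,u)$ and $(0,\bb)$ is invariant under $\mathsf C$, and the determinant there is at least $\eta^6$. The other eigenvalues are $\tau^2$, with multiplicity $n-1$, and $n\kappa^2$, with multiplicity $d-2$. Hence $(\det\mathsf C)^{-1/2}\le n^C\tau^{-n}(\sqrt n\kappa)^{-d}$. Set
\begin{equation}\label{eq:Y}
Y_1=y_1+V\psi=r+V\psi-ms,\qquad Y_2=y_2-n\hV u=-n\big[(\Lambda+\hV I)v+\mu\bb\big].
\end{equation}
For every vector $t$ one has $-\frac12y^\top\mathsf C^{-1}y\le-\ip{t,y}+\frac12t^\top\mathsf Ct$. Take $t=(Y_1/\tau^2,Y_2/(n\kappa^2))$. With $A_1=\ip{Y_1,\psi}/\tau^2$ and $A_2=\ip{Y_2,u}/(n\kappa^2)$, this gives
\[
-\tfrac12y^\top\mathsf C^{-1}y\le-\frac{\nm{Y_1}^2}{2\tau^2}-\frac{\nm{Y_2}^2}{2n\kappa^2}+VA_1-n\hV A_2+A_1A_2 .
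\]
The last equation of \eqref{eq:emp} says that $A_1=n\hV$. Therefore
\begin{equation}\label{eq:p}
p(v,r)\le n^Ce^{nV\hV}\phi_\tau(Y_1)\,\phi_{\sqrt n\kappa}(Y_2).
\end{equation}

\paragraph{The determinant ---} Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial, applied to the eigenvalues of a matrix. A standard Gaussian $k\times k$ matrix has mean squared determinant $k!$. So the Cauchy--Binet formula, in an eigenbasis of $\Lambda$, gives
\[
\E\det H(Z',D)=\det(n\Lambda)\sum_{k=0}^{\min(n,d)}k!\,n^{-k}\,\mathsf e_k(\Lambda^{-1})\,\mathsf e_k(D).
\]
The function $t\mapsto\log\det(I+t\Lambda^{-1})$ is concave on $(-\Lambda_{\min},\infty)$, and its derivative at $\hV$ is $nV$. For $t\ge0$ it follows that
\[
t^k\mathsf e_k(\Lambda^{-1})\le\det(I+t\Lambda^{-1})\le\det(I+\hV\Lambda^{-1})\,e^{nV(t-\hV)} .
\]
Take $t=k/(nV)$ and use $k!\le e\sqrt d\,(k/e)^k$ for $0\le k\le d$. This yields
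\[
k!\,n^{-k}\mathsf e_k(\Lambda^{-1})\le e\sqrt d\ V^k\det(I+\hV\Lambda^{-1})\,e^{-nV\hV}.
\]
Summing over $k$,
\begin{equation}\label{eq:det}
\E\det H(Z',D)\le e\sqrt d\ e^{-nV\hV}\det\big(n(\Lambda+\hV I)\big)\prod_{j=1}^n(1+VD_j).
\end{equation}

\paragraph{Conclusion ---} The factors $e^{\pm nV\hV}$ in \eqref{eq:p} and \eqref{eq:det} cancel. Up to $n^C$, what remains is the value at $\theta=\theta(\xi,v,r)$ of
\[
q_\theta(v,r)=\phi_\tau(Y_1)\prod_j(1+VD_j)\ \times\ \phi_{\sqrt n\kappa}(Y_2)\det\big(n(\Lambda+\hV I)\big),
\]
where $Y_1,Y_2$ are given by the right-most expressions in \eqref{eq:Y}. For each fixed $\theta$, this is exactly the density of $(v,r)$ given $\xi$ under $\Q_\theta$. At a fixed point of $\mathcal R$, the map $\theta\mapsto\log q_\theta$ is $Cn^2$-Lipschitz on $\mathcal K'$. We conclude that on $\mathcal R$
\begin{equation}\label{eq:key}
p(v,r)\ \E\det H(Z',D)\le n^Cq_{\hat\theta}(v,r).
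\end{equation}
Insert this in \eqref{eq:KR}, use $\mathbf 1_{B_{\hat\theta}}q_{\hat\theta}\le\sum_{\theta\in\Theta}\mathbf 1_{B_\theta}q_\theta$, and integrate over $\xi$. This proves \eqref{eq:dom1}.

The function $f=\det H(\cdot,D)$ is a non-negative polynomial of degree at most $2d$. Gaussian hypercontractivity \citep[Chapter 5]{janson} gives $\nm f_{L^4(\gamma)}\le3^d\nm f_{L^2(\gamma)}$. With H\"older's inequality $\nm f_2\le\nm f_1^{1/3}\nm f_4^{2/3}$, we get $\nm f_2\le9^d\nm f_1$. By Cauchy--Schwarz, $\E[f\mathbf 1_{\mathcal M(D)}]\le9^d\gamma(\mathcal M(D))^{1/2}\E f$. Now \eqref{eq:KR} and \eqref{eq:key} give \eqref{eq:dom2}.
\end{proof}

\subsection{Concentration of summary statistics}

Let $\mathcal K=\mathcal K'\cap\{\hV\ge0\}$. This compact box does not depend on $n$, $d$, $\Sigma$ or $\beta$. Call $\theta\in\mathcal K$ an \emph{$\varepsilon$-solution} if it satisfies each equation in \eqref{eq:row}--\eqref{eq:col} up to $\varepsilon$.

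\begin{lemma}\label{lem:theta}
The system \eqref{eq:row}--\eqref{eq:col} has a unique solution $\theta_\star$. It lies in $\mathcal K$, and $\nm{\hat\theta-\theta_\star}\prec n^{-1/2}$.
\end{lemma}

\begin{proof}
Under $\Q_\theta$ we have $\psi_j=\Psi_{V+\eta}(ms_j+\tau g_j,\xi_j)$ for $j\ne i$, by \eqref{eq:prox}. So, uniformly in $\theta\in\Theta$, the quantities
\[
\tfrac1n\nm\psi^2,\qquad \tfrac1n\ip{r+V\psi-ms,\psi},\qquad\tfrac1n\ip{s,\psi}
\]
are within $\Op(n^{-1/2})$ of $\E[\psi^2]$, $\tau\E[g\psi]$ and $\E[s\psi]$ as defined in \eqref{eq:row}. If $\hV\ge-\Lambda_{\min}/2$, then $\nm R\le C$. In that case $\ip{\bb,v}$ and $\nm v^2$ are also within $\Op(n^{-1/2})$ of the last two right-hand sides of \eqref{eq:col}.

By \eqref{eq:dom1} and Lemma \ref{lem:apriori}, the same statements hold under $\P$ with $\theta=\hat\theta$. Comparing with \eqref{eq:emp}, we see that $\hat\theta$ satisfies \eqref{eq:row} up to $\Op(n^{-1/2})$. Since $\E[g\psi]=\tau\E\Psi'_V\ge0$, the negative part of $\hV$ is $\Op(n^{-1/2})$. In particular $\hV\ge-\Lambda_{\min}/2$, so \eqref{eq:col} holds to the same precision. After $\hV$ is replaced by its positive part, $\hat\theta$ is w.o.p.\ a $(\log n)^Cn^{-1/2}$-solution.

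The system is unchanged when $(n,d,\Sigma,\beta)$ is replaced by $(kn,kd,I_k\otimes\Sigma,k^{-1/2}(\beta,\dots,\beta))$. Applying the previous paragraph as $k\to\infty$ shows that it has $\varepsilon$-solutions in $\mathcal K$ for every $\varepsilon>0$. By compactness and continuity it has an exact solution in $\mathcal K$. Lemma \ref{lem:stab} gives uniqueness and the bound on $\hat\theta-\theta_\star$.
\end{proof}

From now on, except in Lemma \ref{lem:stab}, the parameters take their values at $\theta_\star$ unless a generic $\theta$ is mentioned. Put
\[
V_\eta=V-\eta,\qquad \tw_j=r_j+V_\eta\psi_j,\qquad P_j=\frac{D_j}{1+V_\eta D_j}\in[0,1/V].
\]
For $j\ne i$, \eqref{eq:prox} gives $\psi_j=\Psi_V(\tw_j,\xi_j)$, and almost surely $P_j=\Psi_V'(\tw_j,\xi_j)$.

\begin{proposition}[Measurable test functions]\label{prop:lln}
Let $F$ be a deterministic measurable real function, possibly depending on $n$. The empirical distribution function of $(F(\tw_j,\xi_j))_{j\ne i}$ is uniformly within $\Op(n^{-1/2})$ of the distribution function of $F(\omega,\xi)$. In particular, if $|F|\le B$, then
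\[
\frac1n\sum_{j\ne i}F(\tw_j,\xi_j)=\E F(\omega,\xi)+\Op(Bn^{-1/2}).
\]
\end{proposition}

\begin{proof}
Under $\Q_\theta$ the variables $F(\tw_j,\xi_j)$, $j\ne i$, are i.i.d. By the Dvoretzky--Kiefer--Wolfowitz inequality, their empirical distribution function is within $\log n/\sqrt n$ of its mean, except with probability $2e^{-(\log n)^2}$. By \eqref{eq:dom1}, it is w.o.p.\ under $\P$ within the same distance of its mean under $\Q_{\hat\theta}$.

It remains to control how this mean depends on $\theta$. For generic $\theta$, the density of $r_j$ given $\xi_j$ is $\phi_\tau(r_j+V\psi_j-ms_j)(1+VD_j)$. Its logarithmic derivatives in $m$, $\tau$ and $V$ are
\[
\frac{g_js_j}\tau,\qquad\frac{g_j^2-1}\tau,\qquad-\frac{g_j\psi_j}\tau+\frac{D_j}{1+VD_j}.
\]
They are bounded in $L^1(\Q_\theta)$. So the law of $(r_j,\xi_j)$ is $C$-Lipschitz in $(m,\tau,V)$ for the total variation distance. At the parameters $(m_\star,\tau_\star,V_\star-\eta)$, the pair $(\tw_j,\xi_j)$ has exactly the law of $(\omega,\xi)$. Lemma \ref{lem:theta} finishes the proof.
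\end{proof}

\subsection{Deterministic equivalents}

Choose a constant $c_0\in(0,1/5)$ with $\hV\nm R\le1-5c_0$. Call $D\in[0,1/\eta]^n$ \emph{typical} if the averages of $P_j$ and $P_j^2$ are within $(\log n)^Cn^{-1/2}$ of $\hV=\E\Psi_V'$ and $\chi$. By Proposition \ref{prop:lln}, the vector $D$ of problem $i$ is typical w.o.p. We have $nV\hV=\hV\tr R\le(1-5c_0)d$, so a typical $D$ satisfies $\sum_jVP_j\le(1-4c_0)d$. By Markov's inequality,
\begin{equation}\label{eq:count}
\#\{j:VP_j>1-2c_0\}\le(1-2c_0)d .
\end{equation}
Call a vector $P$ with entries in $[0,1/V]$ \emph{admissible} if the set $S=\{j:VP_j>1-c_0\}$ has at most $(1-c_0)d$ elements. Let $\mathcal Z$ be the set of matrices with $d$ columns such that
\[
\nm Z\le C_1\sqrt n,\qquad \nm{Z^\top y}\ge c_1\sqrt n\nm y\ \text{ for all $y$ with at most $(1-c_0)d$ non-zero entries.}
\]
By Lemma \ref{lem:sparse}, we can choose $c_1,C_1$ so that $\gamma(\mathcal Z^c)\le\frac12100^{-d}$. Deleting a row preserves membership in $\mathcal Z$.

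\begin{lemma}[Linear stability]\label{lem:lin}
Let $Z\in\mathcal Z$ and let $P$ be admissible. If
\begin{equation}\label{eq:lin}
n\Lambda x+Z^\top y=-\mathsf b,\qquad \zeta=Zx+V_\eta y,\qquad y=P\zeta+f,
\end{equation}
then $\sqrt n\nm x+\nm y+\nm\zeta\le C(\nm{\mathsf b}/\sqrt n+\nm f)$.
\end{lemma}

\begin{proof}
Let $N=\sqrt n\nm x+\nm{\mathsf b}/\sqrt n+\nm f$. We have $(I-V_\eta P)\zeta=Zx+V_\eta f$, and $1-V_\eta P_j\ge c_0$ off $S$. So $\nm{\zeta_{S^c}}+\nm{y_{S^c}}\le CN$. On $S$,
\[
c_1\sqrt n\nm{y_S}\le\nm{Z^\top y_S}\le\nm{\mathsf b}+Cn\nm x+C_1\sqrt n\nm{y_{S^c}} .
\]
Thus $\nm y+\nm\zeta\le CN$. Next, $\ip{P\zeta,(I-V_\eta P)\zeta}\ge0$ implies $\ip{y,Zx}\ge-C\nm fN$. Multiplying the first equation of \eqref{eq:lin} by $x$ gives $cn\nm x^2\le\nm{\mathsf b}\nm x+C\nm fN$. Hence $\sqrt n\nm x\le C(\nm{\mathsf b}/\sqrt n+\nm f)$, and the lemma follows.
\end{proof}

When $f=0$, the solution of \eqref{eq:lin} is $x=-J\mathsf b$, $y=-DZJ\mathsf b$, where $D=P(I-V_\eta P)^{-1}$. So under the hypotheses of the lemma
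\begin{equation}\label{eq:DZJ}
\nm{DZJ}\le C/\sqrt n ,
\end{equation}
although $D$ may have entries as large as $n^2$.

\begin{lemma}[Traces]\label{lem:trace}
At the solution of problem $i$, $\ \tr J=V+\Op(n^{-1/2})$ and $\tr K=\lambda V^{(2)}+\Op(n^{-1/2})$.
\end{lemma}

\begin{proof}
We first treat a deterministic typical $D$ and $Z\sim\gamma$. The symbol $\approx$ denotes equality up to $\Op(n^{-1/2})$.

\paragraph{First trace ---} Off $S$ we have $D_j\le C$. So w.o.p.\ the quadratic form of $H$ is at most $Cn$ on unit vectors orthogonal to $(z_j)_{j\in S}$. These vectors span a space of dimension at least $c_0d$, and therefore $\mathsf v:=\tr J\ge c$.

Let $J_j,K_j$ be the matrices $J,K$ with row $j$ omitted, and put $\tilde P_j=D_j/(1+D_jz_j^\top J_jz_j)$. For a deterministic matrix $M$ of bounded norm, the identity $\tr M=\tr[HJM]$ and the Sherman--Morrison formula give
\begin{equation}\label{eq:SM}
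\tfrac1n\tr M=\tr[\Lambda JM]+\tfrac1n\textstyle\sum_j\tilde P_j\,z_j^\top J_jMz_j .
\end{equation}
The differences $J-J_j$ and $K-K_j$ have rank at most $2$ and norm at most $C/n$. So $z_j^\top J_jMz_j\approx\tr[JM]$ and $z_j^\top K_jMz_j\approx\tr[KM]$. On $[c/2,\infty)$ the functions $x\mapsto D_j/(1+xD_j)$ are bounded and Lipschitz, uniformly in $D_j$. Write $\mathsf f(x)$ for their average over $j$, so that $\mathsf f(V_\eta)\approx\hV$. Taking $M=R$ in \eqref{eq:SM} and using $R\Lambda=I-\hV R$,
\[
\mathsf v-V\approx\big(\mathsf f(V_\eta)-\mathsf f(\mathsf v)\big)\tr[JR]=(\mathsf v-V_\eta)\,\tr[JR]\ \frac1n\sum_j\frac{P_jD_j}{1+\mathsf vD_j}.
\]
We have $0\le\tr[JR]\le\mathsf v\nm R$ and $D_j/(1+\mathsf vD_j)\le1/\mathsf v$. So the coefficient of $\mathsf v-V_\eta$ lies between $0$ and $\nm R\frac1n\sum_jP_j\le1-4c_0$. It follows that $\mathsf v\approx V$ and $\tilde P_j\approx P_j$. Then $M=R^2$ in \eqref{eq:SM} gives $\tr[JR]\approx\frac1n\tr R^2$.

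\paragraph{Second trace ---} Replace $\Lambda$ by $t\Lambda$ in the exact identity \eqref{eq:SM}, keep $M=R$ fixed, and differentiate at $t=1$. Since $\partial_tJ=-K$,
\[
0=\tr[\Lambda JR]-\tr[\Lambda KR]+\frac1n\sum_j\Big(\tilde P_j^2\,(z_j^\top K_jz_j)(z_j^\top J_jRz_j)-\tilde P_j\,z_j^\top K_jRz_j\Big).
\]
The average is $\approx\chi\tr K\cdot\frac1n\tr R^2-\hV\tr[KR]$. Also $\tr[\Lambda JR]\approx V-\frac{\hV}n\tr R^2=\frac1n\tr[\Lambda R^2]$. Hence
\[
\big(1-\tfrac\chi n\tr R^2\big)\tr K\approx\tfrac1n\tr[\Lambda R^2].
\]
From $0\le\Psi_V'\le1/V$ we get $\chi\le\hV/V$. So the factor on the left is at least $\tr[\Lambda R^2]/(nV)\ge c$. This shows that $V^{(2)}$ is well defined and bounded, and that $\tr K\approx\lambda V^{(2)}$.

\paragraph{Exponential concentration ---} For $Z,\check Z\in\mathcal Z$, with corresponding inverses $J,\check J$,
\[
J-\check J=J(\check Z-Z)^\top(D\check Z\check J)+(DZJ)^\top(\check Z-Z)\check J .
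\]
By \eqref{eq:DZJ}, $\nm{J-\check J}_F\le Cn^{-3/2}\nm{Z-\check Z}_F$. Thus $\tr J$ and $\tr K$ are $C/n$-Lipschitz on $\mathcal Z$. Extend them to $\R^{n\times d}$ with the same constant. By the first two steps, the medians of the extensions are within $(\log n)^Cn^{-1/2}$ of $V$ and $\lambda V^{(2)}$. By Gaussian concentration, each extension deviates from its median by more than $t/\sqrt n$ with probability at most $2e^{-ct^2n}$. Take $t$ to be a large constant. Then the set
\[
\mathcal M(D)=\big\{Z:\ |\tr J-V|+|\tr K-\lambda V^{(2)}|>(\log n)^{C'}n^{-1/2}\big\}
\]
has $\gamma$-measure at most $100^{-d}$ for a suitable $C'$, uniformly over typical $D$.

\paragraph{Transfer ---} Put $\mathcal M(D)=\emptyset$ when $D$ is not typical. The right side of \eqref{eq:dom2} is then at most $n^C(9/10)^d$. So the two estimates hold w.o.p.\ for $H(Z',D)$, where $D$ is the random vector of problem $i$. Replacing $Z'$ by $Z$ changes $J$ and $K$ by matrices of bounded rank and of norm at most $C/n$. This changes their traces by $O(1/n)$.
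\end{proof}

\subsection{Leave-one-out approximation results}\label{sec:loo}

Fix $i\ge1$. In this section $v,r,\psi,\tw$ refer to problem $0$, and $v^i,r^i,\psi^i,\tw^i$ to problem $i$. The slopes $P_j=\Psi_V'(\tw_j^i,\xi_j)$ and the matrices $J,K$ are those of problem $i$. Vectors over samples are indexed by $j\ne i$, and \eqref{eq:lin} is used with the matrix $Z_{\setminus i}$ obtained by deleting row $i$. Thus $P$, $J$, $K$ and $Z_{\setminus i}$ are independent of $z_i$.

\begin{proposition}\label{prop:loo}
Let $x=v-v^i$. W.o.p.\ $|\psi_i|\le2(\log n)^2$ and $\nm x\le C|\psi_i|/\sqrt n$. Moreover,
\[
\tw_i=\ip{z_i,v^i}+\Op(\varepsilon_n),\qquad \frac n\lambda\,x^\top\Lambda x=V^{(2)}\psi_i^2+\Op(\varepsilon_n).
\]
\end{proposition}

\begin{proof}
Let $y_j=\psi_j-\psi_j^i$ and $\zeta_j=\tw_j-\tw_j^i$. Let $\bar P_j=y_j/\zeta_j\in[0,1/V]$ be the corresponding secant slope of $\Psi_V(\cdot,\xi_j)$, with $\bar P_j=P_j$ if $\zeta_j=0$. Subtracting the two systems \eqref{eq:kkt} shows that $(x,y,\zeta)$ solves \eqref{eq:lin} with slopes $\bar P$, $\mathsf b=\psi_iz_i$ and $f=0$. Write $\rho_j(t)=\rho_t^V(\tw_j^i,\xi_j)$. For deterministic $t$, Proposition \ref{prop:lln} gives
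\begin{equation}\label{eq:rhoavg}
\textstyle\frac1n\sum_j\rho_j(t)=\varpi(t)+\Op(n^{-1/2}).
\end{equation}

\paragraph{Size of the displacement ---} By convexity $\ip{y,Z_{\setminus i}x}\ge0$, so $cn\nm x^2\le-\psi_i\ip{z_i,x}$. This gives the bound on $\nm x$. It also gives $\psi_i(r_i-r_i^i)\le0$, where $r_i^i=\ip{z_i,v^i}+a_i$. As $\psi_i=\Psi_\eta(r_i,\xi_i)$ and $\Psi_\eta$ is non-decreasing, we get
\[
|\psi_i|\le|\Psi_\eta(r_i^i,\xi_i)|\le A(\xi_i)+L|r_i^i|.
\]
This is at most $2(\log n)^2$ w.o.p., because $v^i$ is independent of $z_i$ and bounded w.o.p.

\paragraph{The secant slopes are admissible ---} Let $t_0=n^{-1/4}$. Consider an index $j$ with
\[
VP_j\le1-2c_0,\qquad V\rho_j(t_0)\le c_0,\qquad|\ip{z_j,x}|<c_0t_0 .
\]
Every secant of $\Psi_V$ that starts at $\tw_j^i$ and has length at most $t_0$ has slope at most $(1-c_0)/V$. So the non-decreasing map $\omega\mapsto\omega-V_\eta\Psi_V(\omega,\xi_j)$ varies by at least $c_0t_0$ over a distance $t_0$ on either side of $\tw_j^i$. Its increment from $\tw_j^i$ to $\tw_j$ is $\ip{z_j,x}$. Hence $|\zeta_j|\le t_0$ and $V\bar P_j\le1-c_0$.

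The first condition fails for at most $(1-2c_0)d$ indices, by \eqref{eq:count}. The second fails for $o(n)$ indices, by \eqref{eq:rhoavg} and Lemma \ref{lem:mod}. The third fails for $\Op(\sqrt n)$ indices, since $\nm{Zx}\prec1$. So $\bar P$ is admissible w.o.p.

\paragraph{The linear response is spread out ---} Let $\mathcal L\mathsf b$ be the vector $\zeta$ that solves \eqref{eq:lin} with slopes $P$ and $f=0$. The linear map $\mathcal L$ is independent of $z_i$, and $\nm{\mathcal L}\le C/\sqrt n$ w.o.p.\ by Lemma \ref{lem:lin}. Gaussian tail bounds then give, w.o.p.,
\begin{equation}\label{eq:deloc}
\nm{\mathcal L\mathsf b'}_\infty\le\frac{\log n}{\sqrt n}\qquad\text{for }\mathsf b'\in\{z_i,\ n\Lambda Jz_i\}.
\end{equation}
Let $(x^\lin,y^\lin,\zeta^\lin)$ solve \eqref{eq:lin} with slopes $P$, $\mathsf b=\psi_iz_i$ and $f=0$. Then $x^\lin=-\psi_iJz_i$ and $\nm{\zeta^\lin}_\infty\le t:=2(\log n)^3/\sqrt n$.

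\paragraph{Norm of the remainder ---} The difference $(x^\err,y^\err,\zeta^\err)=(x,y,\zeta)-(x^\lin,y^\lin,\zeta^\lin)$ solves \eqref{eq:lin} with $\mathsf b=0$ in two ways:
\begin{equation}\label{eq:two}
y^\err=\bar P\zeta^\err+(\bar P-P)\zeta^\lin=P\zeta^\err+(\bar P-P)\zeta .
\end{equation}
Let $M\ge2$ be a constant and $\mathcal B=\{j:|\zeta_j|>Mt\}$. Off $\mathcal B$ we have $|\bar P_j-P_j|\le\rho_j(Mt)$. On $\mathcal B$ we have $|\zeta_j^\err|\ge(M-1)t$ and $|\zeta_j|\le2|\zeta_j^\err|$. Lemma \ref{lem:lin}, applied to the first form in \eqref{eq:two}, gives
\[
\sqrt n\nm{x^\err}+\nm{\zeta^\err}\le Ct\Big(\sum_j\rho_j(Mt)^2\Big)^{1/2}+\frac{C}{M-1}\nm{\zeta^\err}.
\]
Here $C$ does not depend on $M$, so we can fix $M$ large enough to absorb the last term. Since $Mt\le(\log n)^4/\sqrt n$, \eqref{eq:rhoavg} gives $\sum_j\rho_j(Mt)\prec n\varepsilon_n$. Using $\rho_j\le1/V$, we obtain
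\begin{equation}\label{eq:err}
n\nm{x^\err}^2+\nm{\zeta^\err}^2\prec\varepsilon_n .
\end{equation}

\paragraph{Cross terms ---} Cauchy--Schwarz and \eqref{eq:err} would only give errors of order $\sqrt{\varepsilon_n}$. We use duality instead. The source $f=(\bar P-P)\zeta$ in the second form of \eqref{eq:two} satisfies
\[
\nm f_1\le Mt\sum_j\rho_j(Mt)+\frac2V\sum_{j\in\mathcal B}|\zeta_j^\err|\le Mt\sum_j\rho_j(Mt)+\frac{2\nm{\zeta^\err}^2}{Vt}\prec\sqrt n\,\varepsilon_n .
\]
Let $(x',y',\zeta')$ solve \eqref{eq:lin} with slopes $P$, vector $\mathsf b'$ and no source, so that $\zeta'=\mathcal L\mathsf b'$. Multiply its first equation by $x^\err$ and use $n\Lambda x^\err=-Z_{\setminus i}^\top y^\err$:
\[
\ip{\mathsf b',x^\err}=\ip{y^\err,Z_{\setminus i}x'}-\ip{y',Z_{\setminus i}x^\err}=\ip{y^\err,\zeta'}-\ip{y',\zeta^\err}=\ip{f,\mathcal L\mathsf b'} .
\]
By \eqref{eq:deloc}, both $\ip{z_i,x^\err}$ and $\ip{n\Lambda Jz_i,x^\err}$ are $\Op(\varepsilon_n)$. Together with \eqref{eq:err}, this gives
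\[
\ip{z_i,x}=-\psi_i\,z_i^\top Jz_i+\Op(\varepsilon_n),\qquad n\,x^\top\Lambda x=\psi_i^2\,z_i^\top Kz_i+\Op(\varepsilon_n).
\]
By Hanson--Wright and Lemma \ref{lem:trace}, the two quadratic forms equal $V$ and $\lambda V^{(2)}$ up to $\Op(n^{-1/2})$. Since $\tw_i=\ip{z_i,v^i}+\ip{z_i,x}+a_i+V_\eta\psi_i$, both claims follow.
\end{proof}

\subsection{Convergence of the distribution of DFBETAs}

\begin{proof}[Proof of Theorem \ref{thm}]
Existence and uniqueness of $\theta_\star$ are in Lemma \ref{lem:theta}, and (c) follows from Lemma \ref{lem:mod}.

We have $\DF_i=\frac n\lambda(x^\circ)^\top\Lambda x^\circ$ with $x^\circ=\Sigma^{1/2}(\hat w-\hat w_{(i)})$. By Lemma \ref{lem:apriori}, w.o.p.\ $\nm{x^\circ-x}\le C/n$ and $|\omega_i-\ip{z_i,v^i}|\le C/\sqrt n$. Recall that $\psi_i=\Psi_V(\tw_i,\xi_i)$. Proposition \ref{prop:loo} and a union bound give
\begin{equation}\label{eq:final}
\max_i|\DF_i-\varphi_D(\tw_i,\xi_i)|\prec\varepsilon_n,\qquad\max_i|\omega_i-\tw_i|\prec\varepsilon_n .
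\end{equation}
Part (a) follows, because $\Psi_V$ is Lipschitz and $\max_i|\psi_i|\prec1$.

For (b), \eqref{eq:final} lets us replace $\hat\nu_D$ by the empirical law of the $\varphi_D(\tw_i,\xi_i)$. On the line, $W_1$ is the $L^1$ distance between distribution functions. By Proposition \ref{prop:lln} for problem $0$, the interval $[0,(\log n)^5]$ contributes $\Op(n^{-1/2})$. W.o.p.\ no $\varphi_D(\tw_i,\xi_i)$ lies beyond it. By \eqref{eq:prox} and (A2), the tail of $\nu_D$ contributes at most $1/n$.

For the $L_k$ bounds, strong convexity shows that $\nm{\hat w}$ and $\nm{\hat w_{(i)}}$ never exceed $C\nm Z\,\nm{(A(\xi_j))_j}/n$. So every moment of the left-hand sides of (a) and (b) grows at most polynomially in $n$. By Cauchy--Schwarz, the exceptional events contribute $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq:final}, $\mathbf 1\{\omega_i\in I\}$ and $\mathbf 1\{\tw_i\in I\}$ can differ only if $\tw_i$ is within $(\log n)^C\varepsilon_n$ of an endpoint of $I$. The density of $\omega$ is bounded, so by Proposition \ref{prop:lln} this concerns a fraction $\Op(\varepsilon_n)$ of the indices. As $\max_i\DF_i\prec1$, we may replace $(\omega_i,\DF_i)$ by $(\tw_i,\varphi_D(\tw_i,\xi_i))$. Now apply Proposition \ref{prop:lln} to $F=\mathbf 1\{\omega\in I\}\min\{\varphi_D,(\log n)^5\}^k$.
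\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}[Stability of the self-consistent equations]\label{lem:stab}
Fix a compact box on which $\tau,V,\kappa>0$ and $\hV\ge0$. Any two points $\theta,\theta'$ of the box that satisfy \eqref{eq:row}--\eqref{eq:col} up to $\varepsilon\in[0,1]$ obey $\nm{\theta-\theta'}\le C\varepsilon$, where $C$ may depend on the box.
\end{lemma}

\begin{proof}
Write $\Delta$ for the difference between the values of a quantity at $\theta$ and at $\theta'$. Put $\delta=\nm{\theta-\theta'}$ and
\[
\Xi=\Delta m\,\Delta(\mu+\hV m)+\Delta\tau\,\Delta(\hV\tau)-\Delta\kappa\,\Delta(V\kappa).
\]
For numbers $t,t'\ge0$ and elements $X,X'$ of a Hilbert space, Cauchy--Schwarz gives
\begin{equation}\label{eq:hilbert}
\ip{tX-t'X',X-X'}\ge(t\nm X-t'\nm{X'})(\nm X-\nm{X'}).
\end{equation}

Let $\psi=\Psi_V(ms+\tau g,\xi)$ and $r=ms+\tau g-V\psi$, so that $\psi\in\partial h_\xi(r)$. By monotonicity, \eqref{eq:row} and \eqref{eq:hilbert} in $L^2$,
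\[
0\le\E[\Delta r\,\Delta\psi]\le\Xi+C\varepsilon(\delta+\varepsilon).
\]
Next let $v$ be the Gaussian vector in \eqref{eq:Q}, with the same $\mathsf g$ for $\theta$ and $\theta'$. Put $\tilde m=\E\ip{\bb,v}$ and $\tilde u=v-\tilde m\bb$, which is orthogonal to $\bb$ in $L^2$. By \eqref{eq:col},
\[
\tilde m=m+O(\varepsilon),\qquad\nm{\tilde u}_{L^2}=\tau+O(\varepsilon),\qquad\E\ip{\mathsf g,v}/\sqrt n=-V\kappa+O(\varepsilon).
\]
We have $\Lambda v=-(\mu+\hV\tilde m)\bb-\hV\tilde u-\kappa\mathsf g/\sqrt n$. Applying \eqref{eq:hilbert} to $\hV\tilde u$ gives
\[
\E\ip{\Delta v,\Lambda\Delta v}\le-\Xi+C\varepsilon(\delta+\varepsilon).
\]
Adding the two inequalities yields $\nm{\Delta v}_{L^2}\le C\delta'$, where $\delta'=\sqrt{\varepsilon(\delta+\varepsilon)}\ge\varepsilon$. Hence $\Delta m$, $\Delta\tau$ and $\Delta(V\kappa)$ are $O(\delta')$.

Now consider $U(m,\tau,V)=\E[(V\psi)^2]$. It equals $(V\kappa)^2+O(\varepsilon)$ at $\theta$ and $\theta'$, and it is Lipschitz in $(m,\tau)$. By \eqref{eq:prox}, $\partial_V(V\Psi_V)=\Psi_V(1-V\Psi_V')$ wherever $\Psi_V'$ exists. Dominated convergence and the substitution $x=\prox_{Vh_\xi}(\omega)$, whose derivative is $1-V\Psi_V'$, give
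\[
\partial_VU=2V\,\E[\psi^2(1-V\Psi_V')]=2V\,\E\int h_\xi'(x)^2\,\phi_\tau\big(x+Vh'_\xi(x)-ms\big)\,dx .
\]
This is positive, because by (A3) the function $h_\xi$ is non-constant with positive probability. It is lower semicontinuous in $(m,\tau,V)$ by Fatou's lemma, and it does not involve $n$, $\Sigma$ or $\beta$. So $\partial_VU\ge c$ on the box, and $\Delta V=O(\delta')$.

Equations \eqref{eq:row} then show that $\Delta\kappa$, $\Delta\hV$ and $\Delta\mu$ are $O(\delta')$. Altogether $\delta\le C\sqrt{\varepsilon(\delta+\varepsilon)}$, which implies $\delta\le C\varepsilon$.
\end{proof}

\begin{lemma}[The modulus]\label{lem:mod}
As $t\to0$, $\varpi(t)\to0$ uniformly in $n,d,\Sigma,\beta$. Under (A4), $\varpi(t)\le Ct$.
\end{lemma}

\begin{proof}
The graph $\{(r,\psi):\psi\in\partial h_\xi(r)\}$ can be parametrized by $\omega=r+V\psi$ or by $\bar\omega=r+\psi$. Since $V\in[c,C]$, the change of parameter is $C$-bi-Lipschitz. A slope $p\in[0,1]$ of $\Psi_1$ corresponds to the slope $p/(1+(V-1)p)$ of $\Psi_V$, which is $C$-Lipschitz in $p$. So $\rho_t^V(\omega,\xi)\le C\rho^1_{Ct}(\bar\omega,\xi)$. Given $\xi$, the density of $\bar\omega$ is at most $C$, and $\E\bar\omega^2\le C$. For every $B>0$,
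\[
\varpi(t)\le C\,\E\int_{-B}^B\rho^1_{Ct}(x,\xi)\,dx+\frac C{B^2}.
\]
The right side does not involve $n,d,\Sigma,\beta$. Its first term tends to $0$ with $t$, by almost-everywhere differentiability and dominated convergence. This proves the first claim.

Under (A4), $\Psi_V'=1/V$ in the interior of the preimage, under $\prox_{Vh_\xi}$, of each removed point. Off these preimages $\Psi_V'=h_\xi''(r)/(1+Vh_\xi''(r))$ with $r=\prox_{Vh_\xi}(\omega)$. So $\Psi_V'$ is $L$-Lipschitz on each of the intervals delimited by at most $2L$ points, which depend only on $\xi$ and $V$. Thus $\rho^V_t\le Lt$ unless $\omega$ is within $t$ of one of these points. Given $\xi$, this has probability at most $Ct/\tau$.
\end{proof}

\begin{lemma}[Sparse singular values]\label{lem:sparse}
There are constants $c_1,C_1>0$ such that $\gamma(\mathcal Z^c)\le\frac12100^{-d}$.
\end{lemma}

\begin{proof}
Since $\gamma(\nm Z>\sqrt n+\sqrt d+x)\le e^{-x^2/2}$, we can choose $C_1$ with $\gamma(\nm Z>C_1\sqrt n)\le\frac14100^{-d}$. For $t\in(0,1)$, the unit vectors with at most $(1-c_0)d$ non-zero entries have a $t$-net of size at most $2^n(3/t)^{(1-c_0)d}$. For a fixed unit vector $y$, $Z^\top y\sim\mathcal N(0,I_d)$, so $\gamma(\nm{Z^\top y}\le2C_1t\sqrt n)\le(Ct)^d$. If $t$ is a small enough constant, the union bound over the net is at most $\frac14100^{-d}$. Off these two events, $Z\in\mathcal Z$ with $c_1=C_1t$.
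\end{proof}

\end{document}
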